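# Wavelet Coefficients of Multiresolution Matrix Factorizations from Two-Point Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kondor, Teneva and Garg bounds the coefficients of a Hölder function in the wavelet basis of a rank homogeneous matrix. We show that, as printed, it has a two line proof, because no matrix satisfies its hypothesis. After the hypothesis is weakened in the standard way, a 2×2 determinant and the Cauchy–Schwarz inequality give a corrected bound, which grows like the square root of the support size instead of linearly. This recovers the published constant above an explicit threshold. Examples show that the corrections are necessary and that the threshold has the right order.

## 1. Introduction

Wavelet bases are useful largely because smooth functions have small coefficients in them. For the bases produced by Multiresolution Matrix Factorization (MMF), this principle is expressed by Theorem 1 of Kondor et al. (2014). It states that if the matrix is $\Lambda$–rank homogeneous, $\psi$ is a wavelet supported on $K$ points, and $f$ has Hölder constant $c_H$, then

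$$|\langle f,\psi\rangle|\le c_T\sqrt{c_Hc_\Lambda}\;\epsilon^{1/2}K. \tag{1}$$

The remaining constants are defined below. The published argument introduces a normalized Laplacian, expands $f$ and $\psi$ in its eigenbasis, compares it with an inverse Gram matrix, and optimizes a free parameter.

This paper looks instead at what rank homogeneity says about very small sets. One point is enough to prove the theorem exactly as stated, but only by exposing a contradiction in its hypothesis. Since that proof says nothing about wavelets, we also treat a satisfiable version, for which two points do most of the work. Our contributions are

1. a proof of the printed theorem, together with the observation that (1) cannot hold for all Hölder functions under any satisfiable hypothesis on the matrix;
2. an elementary proof of a corrected theorem under a weaker hypothesis, with no eigenbasis expansion, inverse Gram matrix or parameter to optimize;
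3. an example showing that the corrected bound is sharp in $K$ and $\Lambda$.

We review rank homogeneity (Section 3), state the corrected bounds (Section 4) and test them on examples (Section 5). Complete proofs follow the references.

### 1.1. Related work

The closest work is Kondor et al. (2014), from which we take the setting and the identity (2). We know of no other proof or correction of their theorem. Later papers on MMF, such as Teneva et al. (2016) and Ithapu et al. (2017), concentrate on algorithms and applications.

Bounding a wavelet coefficient by subtracting a constant and estimating the oscillation on the support is classical (Daubechies, 1992). Gavish et al. (2010) carried this method over to Haar-like bases on trees. Our addition is that rank homogeneity, applied to pairs, supplies the diameter bound that the method needs. The variance estimate in the proof is commonly known as Popoviciu's inequality. Setting aside the top eigenvalue of a normalized adjacency matrix, and the Laplacian identity (9), are standard in spectral graph theory (Chung, 1997).

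## 2. Notation

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all ones vector. For nonempty $R\subseteq[n]$, let

$$Q_R=A_{R,:}A_{:,R},\qquad D_R=\operatorname{diag}\Big(\sum_{k\in R}|[Q_R]_{j,k}|\Big)_{j\in R},\qquad \tilde Q_R=D_R^{-1/2}Q_RD_R^{-1/2}.$$

The matrix $\tilde Q_R$ is positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{|R|}\ge0$. We take $0<\Lambda<1$, which is exactly the range in which

$$c_\Lambda=\frac{4}{1-(1-2\Lambda)^2}=\frac1{\Lambda(1-\Lambda)}$$

is finite and positive.

An MMF writes $A=U^\top HU$, where $U=U_L\cdots U_1$ is a product of sparse rotations and $H$ is diagonal outside a core block. Each index $i$ outside the core gives a wavelet, the unit vector $\psi=U^\top e_i$. We denote its support by $S$ and put $K=|S|$. Since $A\psi=U^\top He_i$,

$$\psi_S^\top Q_S\,\psi_S=\|A\psi\|^2=\|H_{i,:}\|^2. \tag{2}$$

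A function $f\colon[n]\to\mathbb R$ is $(c_H,1/2)$–Hölder for $d(j,k)=|\langle A_{j,:},A_{k,:}\rangle|^{-1}$ if $|f(j)-f(k)|\le c_H\,d(j,k)^{1/2}$, that is, if

$$|\langle A_{j,:},A_{k,:}\rangle|\,(f(j)-f(k))^2\le c_H^2\qquad\text{for all } j,k. \tag{3}$$

The mean of $f$ over $S$ is $\bar f$.

## 3. Rank Homogeneity

### 3.1. The printed statement

In our notation, Definition 5 and Theorem 1 of Kondor et al. (2014) read as follows.

**Definition 1** *The matrix $A$ is **$\Lambda$–rank homogeneous** up to order $\overline K$, with constant $c_T$, if for every nonempty $R\subseteq[n]$ with $|R|\le\overline K$,*

*(a) the diagonal entries of $D_R$ lie in $[c_T^{-1},c_T]$;*

*(b) the eigenvalues of $\tilde Q_R$ lie in $(\Lambda,1-\Lambda)$.*

**Theorem 1** *Suppose that $A$ satisfies Definition 1, and that $\psi=U^\top e_i$ is an MMF wavelet with $K\le\overline K$ and $\|H_{i,:}\|^2\le\epsilon$. Then every $(c_H,1/2)$–Hölder function $f$ satisfies (1).*

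The theorem holds because condition (b) always fails on singletons. It also always fails on pairs, so excluding singletons does not help. In fact, the next proposition shows that Theorem 1 is *equivalent* to the inconsistency of its hypotheses.

**Proposition 1** *For every symmetric $A$, unit vector $\psi$ and constant $C$, there are $c_H>0$ and a $(c_H,1/2)$–Hölder function $f$ with $|\langle f,\psi\rangle|>C\sqrt{c_H}$.*

### 3.2. A satisfiable hypothesis

Spectral gap conditions on graphs ordinarily exempt the largest eigenvalue. This is the only change that we make to the hypothesis.

**Definition 2** *The matrix $A$ is **weakly $\Lambda$–rank homogeneous** up to order $\overline K$ if it satisfies Definition 1 with (b) required only of $\lambda_2,\dots,\lambda_{|R|}$.*

The conclusion then needs two corrections. First, scaling $f$, as in the proof of Proposition 1, shows that $\sqrt{c_H}$ must become $c_H$. This is a matter of convention, since the published argument uses (3) with $c_H$ on the right.

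Second, adding a constant to $f$ does not affect (3), but it changes $\langle f,\psi\rangle$ unless $\psi\perp\mathbf 1$. MMF wavelets need not have this vanishing moment (Section 5), so $f$ must be centered. The corrected form of (1) is therefore

$$|\langle f-\bar f\mathbf 1,\psi\rangle|\le c_T\,c_H\sqrt{c_\Lambda}\;\epsilon^{1/2}K. \tag{4}$$

Its left side is $|\langle f,\psi\rangle|$ whenever $\psi\perp\mathbf 1$ or $\bar f=0$.

## 4. Theoretical analysis

If two rows of $A$ were nearly orthogonal, their normalized Gram matrix would be nearly the identity, and its second eigenvalue would be too large. Thus Definition 2 bounds every distance $d(j,k)$, and with it the oscillation of $f$. This gives our main result.

**Theorem 2** *Suppose that $A$ is weakly $\Lambda$–rank homogeneous up to order $\overline K$, and that $\psi=U^\top e_i$ is an MMF wavelet with $K\le\overline K$ and $\|H_{i,:}\|^2\le\epsilon$. Then every $(c_H,1/2)$–Hölder function $f$ satisfies*

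$$|\langle f-\bar f\mathbf 1,\psi\rangle|\;\le\;c_H\sqrt{\frac{c_TK}{2\Lambda}}\;\le\;\frac{c_Tc_H}{\Lambda}\sqrt{\frac{\epsilon K}{2}}. \tag{5}$$

*In particular, (4) holds whenever $\Lambda\ge1/(2K+1)$.*

No assumption is made on the signs of the entries. The proof uses the factorization only through (2), so it also covers approximate MMFs, with $H=UAU^\top$ taken before truncation. It shows, moreover, that $\epsilon\ge\Lambda/c_T$, so the factor $\epsilon^{1/2}$ cannot tend to zero while the other constants stay fixed.

The published argument does not give (4) in general, because of two steps in its supplement. Equation (26) there identifies $f_S^\top(I-\tilde Q_S)f_S$ with a sum of squared differences, which fails for constant $f$ unless $\tilde Q_S\mathbf 1=\mathbf 1$. Equation (27) there uses $\psi_S^\top\tilde Q_S\psi_S\le c_T\,\psi_S^\top Q_S\psi_S$, which fails in the example of Proposition 3 below.

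Both steps are sound, up to a harmless factor of two, when $Q_S$ is nonnegative with equal row sums. That case also has a short proof, because a wavelet of an exact MMF is an eigenvector.

**Proposition 2** *In the setting of Theorem 2, suppose that the MMF is exact and that $Q_S$ has nonnegative entries and equal row sums. Then (4) holds for every $\Lambda$, and Definition 2 is needed only for $R=S$.*

## 5. Examples

We first check that Definition 2 can be satisfied. Let $n\ge2$ and $A=(I+\mathbf 1\mathbf 1^\top/n)^{1/2}$. For $|R|=r$ we have $D_R=(1+r/n)I$ and $\lambda_2=\dots=\lambda_r=n/(n+r)$. Hence Definition 2 holds up to order $n$, with $c_T=2$ and $\Lambda=1/(n+1)$. Every unit vector orthogonal to $\mathbf 1$ is an eigenvector of $A$, so any rotation having it as its last row gives an exact one level MMF.

To see that centering is necessary, let $A$ be the positive square root of $\left(\begin{smallmatrix}2&2\\2&5\end{smallmatrix}\right)$. Here $\lambda_2=3/14$, so we may take $\Lambda=1/5$ and $c_T=7$. The eigenvector $\psi=(2,-1)^\top/\sqrt5$ is the wavelet of a single Givens rotation. Constant functions satisfy (3) for every $c_H$, yet their coefficients against $\psi$ are unbounded.

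Finally, the restriction on $\Lambda$ in the last sentence of Theorem 2 cannot be dropped.

**Proposition 3** *Let $K$ be a positive multiple of 4, and let $0<\delta\le1/(K+1)$. There is an instance of Theorem 2 with an exact MMF, $c_T=7$, $c_H=1$, $\Lambda=\delta/8$, $\epsilon=\delta$, $\psi\perp\mathbf 1$ and $\bar f=0$, in which*

$$\langle f,\psi\rangle=\sqrt{K/(40\,\delta)}. \tag{6}$$

Both bounds in (5) are constant multiples of $\sqrt{K/\delta}$ here, so both are attained up to an absolute factor. In contrast, the right side of (4) is $7K\sqrt{8/(1-\Lambda)}\le21K$, which is smaller than (6) once $\Lambda\le10^{-6}/K$.

## 6. Conclusions

The MMF coefficient theorem is true as printed, but vacuously. Its satisfiable counterpart is a classical oscillation estimate, in which the spectral gap is needed only for pairs of rows. After the two necessary corrections, the published constant holds for $\Lambda\ge1/(2K+1)$, and for all $\Lambda$ when the Gram matrix of the support is nonnegative with equal row sums. In general it fails, and (5) is a sharp replacement. Finding a natural condition under which $\epsilon\to0$ is possible with the other constants fixed, and forces small coefficients, is left for future work.

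## References

Chung, F. R. K. *Spectral Graph Theory*. American Mathematical Society, 1997.

Daubechies, I. *Ten Lectures on Wavelets*. SIAM, 1992.

Gavish, M., Nadler, B., and Coifman, R. R. Multiscale wavelets on trees, graphs and high dimensional data: Theory and applications to semi supervised learning. In *ICML*, pp. 367–374, 2010.

Ithapu, V. K., Kondor, R., Johnson, S. C., and Singh, V. The incremental multiresolution matrix factorization algorithm. In *CVPR*, 2017. arXiv:1705.05804.

Kondor, R., Teneva, N., and Garg, V. Multiresolution matrix factorization. In *ICML*, PMLR 32(2):1620–1628, 2014.

Teneva, N., Mudrakarta, P. K., and Kondor, R. Multiresolution matrix compression. In *AISTATS*, 2016.

## 7. Supplement

**Proof of Theorem 1.** Since $\overline K\ge K\ge1$, Definition 1 applies to $R=\{1\}$. By (a), $D_R=Q_R$ is a positive number, so $\tilde Q_R=1$, contradicting (b). The hypotheses are never met, and the implication holds. ■

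**Proof of Proposition 1.** As $[n]$ is finite, $\psi$ itself satisfies (3) with some constant $c>0$. For $t>0$, the function $f=t\psi$ satisfies (3) with $c_H=tc$, and $\langle f,\psi\rangle=t>C\sqrt{tc}$ for large $t$. ■

**Proof of Theorem 2.** Let $R=\{j,k\}$ be a pair of distinct points of $S$. Put $q=\langle A_{j,:},A_{k,:}\rangle$ and $D_R=\operatorname{diag}(a,b)$. The matrix

$$I-\tilde Q_R=\begin{pmatrix}|q|/a&-q/\sqrt{ab}\\-q/\sqrt{ab}&|q|/b\end{pmatrix}$$

has determinant zero and nonnegative trace, so its larger eigenvalue equals its trace. Hence

$$\Lambda<1-\lambda_2=|q|\,(1/a+1/b)\le2c_T|q|. \tag{7}$$

By (3), $(f(j)-f(k))^2\le2c_Tc_H^2/\Lambda$. All values of $f$ on $S$ therefore lie within $c_H\sqrt{c_T/(2\Lambda)}$ of the midpoint $\mu$ of their range (trivially so if $K=1$). Since $\|\psi\|=1$ and the mean minimizes the sum of squared deviations,

$$|\langle f-\bar f\mathbf 1,\psi\rangle|\le\|f_S-\bar f\mathbf 1\|\le\|f_S-\mu\mathbf 1\|\le c_H\sqrt{\frac{c_TK}{2\Lambda}}.$$

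This is the first inequality of (5).

The smallest eigenvalue of $\tilde Q_S$ exceeds $\Lambda$ (if $K=1$, it equals 1). So by (2),

$$\epsilon\ge\psi_S^\top Q_S\psi_S\ge\Lambda\,\psi_S^\top D_S\psi_S\ge\Lambda/c_T. \tag{8}$$

Multiplying the first bound by $\sqrt{c_T\epsilon/\Lambda}\ge1$ gives the second. Finally, $\Lambda\ge1/(2K+1)$ is equivalent to $K/(2\Lambda^2)\le c_\Lambda K^2$, which gives (4). ■

**Proof of Proposition 2.** Whenever $Q_R$ has nonnegative entries, expanding the squares shows that

$$x^\top(D_R-Q_R)\,x=\sum_{j<k}[Q_R]_{j,k}(x_j-x_k)^2\ge0. \tag{9}$$

Write $D_S=\rho I$. By (9), the top eigenvalue of $\tilde Q_S=Q_S/\rho$ is 1, with eigenvector $\mathbf 1$, and by Definition 2 it is simple. Exactness gives $A\psi=H_{i,i}\psi$, so $Q_S\psi_S=\rho\lambda\,\psi_S$, where $\rho\lambda=H_{i,i}^2\le\epsilon$.

If $\lambda=1$, then $\psi_S$ is constant and the left side of (4) vanishes. Otherwise $\psi\perp\mathbf 1$ and $\Lambda<\lambda<1-\Lambda$. Keeping only the component of $f_S$ along the eigenvector $\psi_S$, and then using (9) and (3),

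$$\rho(1-\lambda)\langle f,\psi\rangle^2\le f_S^\top(\rho I-Q_S)f_S\le c_H^2K^2/2.$$

Multiply by $\rho\lambda\le\epsilon$. Since $\rho\ge1/c_T$ and $\lambda(1-\lambda)\ge1/c_\Lambda$, (4) follows. ■

**Proof of Proposition 3.** Let $n=K=2m$, and let $A$ be the positive square root of

$$G=I_m\otimes\begin{pmatrix}1&2\\2&4\end{pmatrix}+\delta\,(I+\mathbf 1\mathbf 1^\top).$$

Each $Q_R=G_{R,R}$ has row sums between $1$ and $6+(K+1)\delta\le7$, which gives (a). Next, $Q_R\succeq\delta I\succeq(\delta/7)D_R$, so all eigenvalues of $\tilde Q_R$ are at least $\delta/7$. Every entry of $G$ is at least $\delta$, so for $|R|\ge2$ and $x\perp\mathbf 1$, (9) gives

$$x^\top(D_R-Q_R)\,x\ge\delta\,|R|\,\|x\|^2\ge(2\delta/7)\,x^\top D_Rx.$$

This holds on a subspace of codimension one, so $\lambda_2\le1-2\delta/7$ by the min–max principle. Thus Definition 2 holds up to order $K$ with $\Lambda=\delta/8$.

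Since $m$ is even, we can choose $s\in\{\pm1\}^m$ with zero sum. Put

$$\psi=\frac{s\otimes(2,-1)^\top}{\sqrt{5m}},\qquad f=\frac{s\otimes(1,1)^\top}{2\sqrt\delta}.$$

Both vectors sum to zero, and $\psi$ is a unit vector of full support. We have $G\psi=\delta\psi$, hence $A\psi=\sqrt\delta\,\psi$. Any rotation of order $K$ with last row $\psi^\top$ therefore gives an exact one level MMF, with core $[n-1]$ and $\|H_{n,:}\|^2=\delta$.

The function $f$ is constant on each $2\times2$ block. For $j,k$ in different blocks, $G_{j,k}=\delta$ and $(f(j)-f(k))^2\le1/\delta$. So (3) holds with $c_H=1$. Finally, $\langle f,\psi\rangle=m/(2\sqrt{5m\delta})$, which is (6).

This example also justifies the remark in Section 4. As $\delta\to0$, we have $\psi^\top Q_S\psi=\delta\to0$, whereas $\psi^\top\tilde Q_S\psi\to\tfrac45\big(3^{-1/2}-6^{-1/2}\big)^2>0$. ■
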